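# Affine symmetry, triple mutants, and the gauge freedoms of nonlinear sequence-function relationships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many models of sequence-function relationships pass several latent phenotypes, each linear in sequence features, through a nonlinearity. The gauge freedoms of the linear part are understood, but those of the full model have been found only in special cases. Here we determine them, continuous and discrete alike, for every real-analytic nonlinearity that depends on all latent directions. We assume that the latent phenotypes are generic members of one standard class (additive, pairwise, fixed-order, or short-range), and that sequence length exceeds an explicit bound set by the size of the model. Apart from linear gauge freedoms and periods of the nonlinearity, every gauge transformation is then an affine map of latent space that the nonlinearity absorbs. For additive and pairwise latent phenotypes, agreement on sequences with at most three mutations already forces this conclusion. Two mutations do not always suffice. In the additive case we describe all infinitesimal gauge freedoms that survive on double mutants, and we find an exact rotational freedom in the three-state model of protein folding and binding. Finally, when additive effects are drawn independently from a bounded distribution whose support contains a ball, the normalized Fisher information on sequences with at most three mutations has a spectral gap that stays open as sequences lengthen.

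## I. INTRODUCTION

High-throughput assays rarely measure the quantities that biologists wish to interpret. Folding and binding energies, for example, affect measured activities only through nonlinear functions. Researchers therefore fit models in which sequence determines a few latent phenotypes and these phenotypes determine activity. Global epistasis models [1,2], thermodynamic models [3,4], and fully connected neural networks all have this form. The fitted phenotypes are meaningful only up to gauge transformations, i.e., changes of parameters that preserve all predictions.

For linear models these transformations are known. Posfai, McCandlish, and Kinney [5] traced the gauge freedoms of equivariant linear models to redundant irreducible representations of the group of position-specific character permutations. A companion study [6] showed how to fix the gauge. Reference [5] closes by calling for an understanding of the gauge freedoms and sloppy modes of nonlinear models.

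Earlier work addresses parts of this problem. Kinney and Atwal [7,8] characterized the continuous parameter changes that an unknown readout can absorb, and computed them for linear models and a promoter model. Li and Lehner [9] showed that different biophysical effects can underlie the same mutant phenotype. When the nonlinearity is a sum of exponentials, uniqueness results follow from Kruskal's theorem on three-way arrays [10,11]. Cruickshank *et al.* [12] developed a rigidity theory for known polynomial measurements, with global uniqueness criteria for particular polynomials. For general analytic models, Sontag [13] showed that a few generic inputs distinguish all distinguishable parameters, and Ref. [14] gives a recent stability result of this kind for tanh networks. These last two results draw their inputs from a continuum. They do not apply to sequences, which form a fixed and highly structured finite set.

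Here we classify the gauge transformations of analytic latent-phenotype models, for generic latent phenotypes and sufficiently long sequences. The nonlinearity may have unknown parameters, and the competing model need not be generic or close to the true one. We also find how many simultaneous mutations are needed to exclude all other ambiguities. For interactions of order $k$ the answer is $\max(3,k+1)$, whatever the number of latent phenotypes.

## II. BACKGROUND

### A. Sequences and mutations

Let $\mathcal S$ be the set of sequences of length $L$ over an alphabet of $\alpha\ge2$ characters, and choose any sequence as the wild type. A mutation is a position together with a non-wild-type character. There are $n=L(\alpha-1)$ mutations. We identify each sequence with its set of mutations, so the wild type is $\emptyset$. The library of sequences with at most $r$ mutations is denoted $\mathcal S_r$.

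### B. Latent phenotypes

A generalized one-hot model [5] is specified by a list of position sets. It has one indicator feature for each choice of characters on each set. Let $\mathcal B$ comprise these sets and all their subsets, and let $k$ be the largest size of a set in $\mathcal B$. We assume that every position occurs in $\mathcal B$.

We consider $d\ge1$ latent phenotypes, all built from these same features. Together they form a map $\phi:\mathcal S\to\mathbb R^d$. The maps obtained in this way are exactly those of the form

$$\phi(s)=\sum_{t\subseteq s}u_t, \tag{1}$$

where $u_t\in\mathbb R^d$ vanishes unless the positions of $t$ form a set in $\mathcal B$. They make up a vector space $\Phi$ with coordinates $u_t$. "Almost every $\phi$" refers to Lebesgue measure on $\Phi$. Passing from one-hot parameters to $\phi$ removes $d\gamma_{\rm lin}$ linear gauge freedoms, where $\gamma_{\rm lin}$ is the number computed in Ref. [5].

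Two distinct positions *interact* if some set in $\mathcal B$ contains both. We call $\Phi$ *$\Delta$-local* if each position interacts with at most $\Delta$ others. We call $\Phi$ *complete* if $\mathcal B$ contains every set of at most $k$ positions. Additive models are both $0$-local and complete. Nearest-neighbor and $k$-adjacent models are local, while pairwise and $k$-order models are complete.

### C. Nonlinear models

A latent-phenotype model has the form

$$f(s)=g_\eta(\phi(s)). \tag{2}$$

Here $\eta$ ranges over an open subset of $\mathbb R^p$, with $p=0$ allowed, and $g_\eta:\mathbb R^d\to\mathbb R^q$ describes $q$ assays. We assume that $g_\eta(z)$ is real-analytic jointly in $z$ and $\eta$.

A nonlinearity $g$ is *nondegenerate* if no nonzero vector $w$ satisfies $Dg(z)w=0$ for all $z$. A degenerate nonlinearity can be rewritten with fewer latent phenotypes. A *period* of $g$ is a vector $w$ such that $g(z+w)=g(z)$ for all $z$. The periods form a closed group $\Lambda$. For nondegenerate $g$ this group contains no line and is therefore countable. In all the examples below, $\Lambda=\{0\}$.

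### D. Gauge freedoms

We define the number of gauge freedoms, $\gamma$, as the dimension of the set of parameter values that give the same predictions on $\mathcal S$.

We also use a linearized notion. Let $g=g_{\eta_0}$, and let $\dot g_\xi$ be the derivative of $g_\eta$ at $\eta_0$ in the direction $\xi\in\mathbb R^p$. An *infinitesimal gauge freedom* on $\mathcal S_r$ is a pair $(\psi,\xi)\in\Phi\times\mathbb R^p$ for which

$$R(s)=Dg(\phi(s))\,\psi(s)+\dot g_\xi(\phi(s)) \tag{3}$$

vanishes for all $s\in\mathcal S_r$. We call it *affine* if $\psi=C\phi+c$ for a matrix $C$ and vector $c$ satisfying $Dg(z)(Cz+c)+\dot g_\xi(z)=0$ for all $z$.

## III. RESULTS

We first give an example in which a large library leaves a nonlinear gauge freedom. We then state the general classification, use it to count gauge freedoms, and examine its optimality. Finally we treat double mutants and sloppy modes. The theorems are proved in the Supplemental Material (SM).

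### A. A rotational freedom in the three-state model

In the three-state model of protein folding and binding [3], the bound fraction is

$$f=\frac1{1+e^{E_b}(1+e^{E_f})}=\frac1{1+e^{\phi_1}+e^{\phi_2}}, \tag{4}$$

where the energies $E_f$ and $E_b$ are additive and $\phi=(E_b,E_b+E_f)$. Introduce a null mutation $0$, and set

$$y_0=\tfrac12u_\emptyset,\qquad y_a=\tfrac12u_\emptyset+u_{\{a\}} \tag{5}$$

for each mutation $a$. These vectors are coordinates on $\Phi$. The wild type, single mutants, and double mutants have latent phenotypes $y_0+y_0$, $y_0+y_a$, and $y_a+y_b$, respectively.

Let $w_a\in\mathbb R^2$ be the componentwise exponential of $y_a$. Every prediction on $\mathcal S_2$ then has the form $1/(1+w_a\cdot w_b)$. Rotating all the $w_a$, including $w_0$, through a common small angle keeps their components positive and preserves all these predictions. Yet it changes the wild-type folding energy, which equals $2\log\tan\vartheta$ when $w_0$ has polar angle $\vartheta$. This is the familiar rotational ambiguity of Gram matrices [15], acting nonlinearly on energies.

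Equation (4) has been fitted [2,3] to the single and double mutants of protein GB1 [16]. Positivity can restrict the rotation angle severely when some mutations have extreme effects, and the folding energies of Ref. [3] agree well with independent measurements. The freedom is nevertheless exact at all finite energies.

### B. Classification of gauge transformations

We need a lower bound on sequence length. For $\Delta$-local $\Phi$ we require

$$L\ge(\Delta+1)\left[2d+1+k(\Delta+1)+\frac{p+d^2+d}{\alpha-1}\right]. \tag{6}$$

In the additive case this reads

$$L\ge 2d+2+\frac{p+d^2+d}{\alpha-1}. \tag{7}$$

For complete $\Phi$ with $k\ge2$, put $m=(d+1)(k+1)$ and $n_j=\binom{L-d}{j}(\alpha-1)^j$. We require

$$L\ge d+m,\qquad n_k>\binom mk\Big[p+(d^2+d)\sum_{j=0}^{k-1}n_j\Big]. \tag{8}$$

Each condition holds for all large $L$ when the other quantities are fixed. For a 55-residue protein with two additive energies, Eq. (7) allows $p\le925$.

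**Theorem 1.** *Let $\Phi$ be $\Delta$-local and satisfy Eq. (6), or be complete with $k\ge2$ and satisfy Eq. (8). Let $g:\mathbb R^d\to\mathbb R^q$ be analytic and nondegenerate, let $g_\eta$ be an analytic family with $p$ parameters, and put $r=\max(3,k+1)$. Then for almost every $\phi\in\Phi$, the following are equivalent for all $\phi'\in\Phi$ and all $\eta$.*

*(a) $g_\eta(\phi'(s))=g(\phi(s))$ for all $s\in\mathcal S_r$.*

*(b) $g_\eta(\phi'(s))=g(\phi(s))$ for all $s\in\mathcal S$.*

*(c) There are an invertible affine map $\tau$ of $\mathbb R^d$ and a function $\delta\in\Phi$ with values in the period group of $g$ such that*

$$g_\eta\circ\tau=g,\qquad \phi'=\tau\circ(\phi+\delta). \tag{9}$$

The number three comes from a functional equation of Pexider type [17]. Suppose that a second model, with nonlinearity $g'$, replaces each mutational effect $u_i$ by $U_i(u_i)$, where $DU_i$ is invertible. If

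$$g(u_1+u_2+u_3)=g'\big(U_1(u_1)+U_2(u_2)+U_3(u_3)\big),$$

then differentiation gives

$$Dg(u_1+u_2+u_3)\,\big[DU_1(u_1)^{-1}-DU_2(u_2)^{-1}\big]=0.$$

The third mutation moves the argument of $Dg$ without changing the bracket. The bracket must therefore vanish, which makes the $U_i$ affine.

On a finite library, however, every parameter of the second model can depend on every parameter of the first. SM Sec. 2 finds a small set of mutations on which the argument can still be made. SM Secs. 3 and 4 extend its conclusion to all sequences.

### C. Counting gauge freedoms

Assume the hypotheses of Theorem 1, with $g$ in the family, and let $\Sigma=\{(\tau,\eta):g_\eta\circ\tau=g\}$. This set does not involve sequence space. The values of a generic $\phi$ affinely span $\mathbb R^d$, so $\tau\mapsto\tau\circ\phi$ is injective. The same holds for each of the countably many $\phi+\delta$. Hence

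$$\gamma=d\,\gamma_{\rm lin}+\dim\Sigma. \tag{10}$$

Table I gives examples. The two-state entry follows by comparing complex poles, and the multistate entry from the linear independence of exponentials. The other two are immediate.

**TABLE I.** Gauge freedoms for generic additive latent phenotypes ($\gamma_{\rm lin}=L$), assuming Eq. (7) and nonconstant $g$.

| Model | Nonlinearity | Allowed $\tau$ | $\gamma$ |
|---|---|---|---|
| Two-state | $\eta_1+\eta_2/(1+e^z)$ | $z\mapsto\pm z$ | $L$ |
| Polynomial global epistasis | $\sum_{j=0}^{p-1}\eta_jz^j$ | all invertible affine maps | $L+2$ |
| Multistate | $1/(1+\sum_je^{z_j})$ | coordinate permutations | $dL$ |
| Hopfield-Potts energy | $\sum_jz_j^2$ | orthogonal maps | $dL+\binom d2$ |

In particular, for proteins with $L\ge7$, the library $\mathcal S_3$ determines generic three-state energies up to the single exchange $(E_f,E_b)\mapsto(-E_f,E_b+E_f)$.

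Theorem 1 has two further consequences. First, a family that uses fewer than $d$ latent phenotypes cannot satisfy Eq. (9), and so cannot reproduce the data on $\mathcal S_3$. Second, suppose the model is an analytic neural network whose additive first layer is $\phi$, and that $\Lambda=\{0\}$. Any network in the family that agrees with it on $\mathcal S_3$ then agrees with it on the whole affine hull of the one-hot inputs. Identifiability on sequences is thereby reduced to identifiability on continuous inputs [18].

### D. Optimality

The value $r=\max(3,k+1)$ cannot be lowered. Section III A shows this for $k=1$. For general $k$, let $\Phi$ be complete and let $q<d$. The values of $\phi$ on $\mathcal S_k$ are then coordinates on $\Phi$. For generic $\phi$, we can slide $\phi(\emptyset)$ along a curve in a level set of $g$ while fixing the other values. This gives a continuum of models with the same predictions on $\mathcal S_k$. Only countably many have the form of Eq. (9), because for each $\delta$ the fixed values determine $\tau$.

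The dependence of Eq. (7) on $p$ is also nearly optimal. That equation allows $p\le n-(2d+2)(\alpha-1)-d^2-d$, whereas the theorem can fail for $p=n+1$. Take $d=1$ and $g(z)=z$, and fix an injective additive function $\phi'$. For each additive function $\eta$, let $g_\eta$ be the Lagrange polynomial with $g_\eta(\phi'(s))=\eta(s)$ for all $s$. This family is linear in its $n+1$ parameters and contains $g$. Choosing $\eta=\phi$ reproduces every prediction, although $\phi'$ is not an affine function of a generic $\phi$.

Most triple mutants are not needed, however. For additive $\Phi$, let $P$ be any set of positions whose size is at least the right-hand side of Eq. (7). The proof uses only the sequences of $\mathcal S_3$ mutated within $P$ and the sequences of $\mathcal S_2$ with at most one mutation outside $P$. For fixed $P$, their number grows linearly with $L$.

### E. Gauge freedoms on double mutants

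We next ask which nonlinearities behave like the three-state model.

**Theorem 2.** *Let $\Phi$ be additive, let $g=g_{\eta_0}$ be nondegenerate, and let $L\ge2p+2d^2+d$. For almost every $\phi$, the infinitesimal gauge freedoms on $\mathcal S_2$ correspond bijectively to the pairs $(X,\xi)$, with $X:\mathbb R^d\to\mathbb R^d$ analytic, that satisfy*

$$Dg(y+y')\,[X(y)+X(y')]+\dot g_\xi(y+y')=0\quad\text{for all }y,y'. \tag{11}$$

*The freedom corresponding to $(X,\xi)$ changes each coordinate $y_a$ of Eq. (5) at the rate $X(y_a)$.*

*Suppose also that $Dg(z)(Cz+c)$ vanishes identically only for $C=0$ and $c=0$. Then non-affine freedoms exist if and only if*

$$Dg(z)\,\big(v_0+e^{\lambda\cdot z}v_1\big)=0\quad\text{for all }z \tag{12}$$

*for some $\lambda,v_0,v_1\in\mathbb C^d$ with $\lambda\ne0$ and $(v_0,v_1)\neq(0,0)$.*

The three-state model satisfies Eq. (12) with the vector field $(e^{z_2-z_1},-1)$. By contrast, if $Dg$ has rank $d$ at some point, then no nonzero analytic vector field is annihilated by $Dg$. Double mutants then leave only affine infinitesimal freedoms. This covers every nonconstant nonlinearity with $d=1$. It also covers the three-state model when the folded fraction is measured separately, as in the abundance assays of Ref. [4].

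### F. Sloppy modes

An identifiable model can still have sloppy modes, i.e., directions along which predictions change very little [19]. We now show that, for additive latent phenotypes with random effects, sloppiness does not worsen with sequence length.

Let $\psi$ have coefficients $\dot u_\emptyset$ and $\dot u_a$, and define

$$\|(\psi,\xi)\|^2=|\dot u_\emptyset|^2+\frac1n\sum_a|\dot u_a|^2+|\xi|^2,\qquad Q(\psi,\xi)=\sum_{j=0}^3\ \operatorname*{avg}_{|s|=j}|R(s)|^2. \tag{13}$$

Up to a factor, $Q$ is the Fisher information under Gaussian noise when equal measurement effort is spent on each number of mutations.

**Theorem 3.** *Let $\Phi$ be additive and let $g=g_{\eta_0}$ be nondegenerate. Fix $\alpha$ and $u_\emptyset$, and draw the effects $u_{\{a\}}$ independently from a distribution whose support is compact and contains an open ball. Then there are constants $0<\sigma_-\le\sigma_+$ such that the following holds almost surely for all large $L$. The null space of $Q$ consists exactly of the affine infinitesimal gauge freedoms, and every other eigenvalue of $Q$, relative to the norm in Eq. (13), lies in $[\sigma_-,\sigma_+]$.*

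## IV. DISCUSSION

Under the hypotheses of Theorem 1, the continuous gauge freedoms of a nonlinear model have two sources. One is the symmetry of sequence space, acting through the redundant representations identified in Ref. [5]. The other is the affine symmetry of the family of nonlinearities. Composing the linear and nonlinear parts creates no further freedoms. For a nonlinearity without nonzero periods, every affine-invariant property of the latent phenotypes is therefore determined by exact data.

These results also bear on experimental design. A complete double-mutant scan can contain hundreds of measurements per parameter and still leave an exact gauge freedom. Theorem 2 says when this happens infinitesimally. For additive phenotypes, triple mutants at a fixed number of positions remove the problem.

Our results have several limitations. They do not cover nonanalytic nonlinearities such as rectified linear units, or readouts with infinitely many parameters. Models that confine different latent phenotypes to different positions, or that share weights between positions, occupy sets of measure zero in $\Phi$ and need separate treatment. Theorem 2 does not address discrete ambiguities on double mutants. Finally, the constants in Theorem 3 are not explicit, and $\sigma_-$ can be small if the nonlinearity is itself poorly parameterized.

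---

# Supplemental Material

## 1 Preliminaries

Primes never denote derivatives. We write $u_a$ for $u_{\{a\}}$ and $t\cup b$ for $t\cup\{b\}$. We use four standard facts.

- **(F1)** The zero set of a nonzero analytic function on a connected manifold lies in a countable union of analytic hypersurfaces, and so has measure zero. Indeed, in a chart, every zero is a regular zero of the function or of one of its partial derivatives of some order.

- **(F2)** Let $Y$ be the common zero set of finitely many analytic functions on an open subset of Euclidean space, and let $\kappa$ be an analytic map on that subset. Then $Y$ is a countable union of analytic submanifolds on each of which $\kappa$ has constant rank. This follows by induction on dimension from (F1), applied to the defining functions and the minors of $D\kappa$; see also Ref. [20].

- **(F3)** Let $V$ be a space of analytic maps on a Euclidean space, with $\dim V\le N$. For almost every $N$-tuple of points, only the zero map in $V$ vanishes at all of them. Indeed, by (F1), each new generic point lowers the dimension of the vanishing subspace until it is zero. Taking $V=\{z\mapsto Dg(z)w\}$ with $g$ nondegenerate shows that the matrix obtained by stacking $Dg(z_1),\dots,Dg(z_d)$ has rank $d$ for almost every $(z_1,\dots,z_d)$.

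- **(F4)** Every function on the subsets of a finite set has a unique expansion as in Eq. (1), with $u_t=\sum_{s\subseteq t}(-1)^{|t\setminus s|}\phi(s)$. It has *order at most $j$* if $u_t=0$ for $|t|>j$. The values of such a function on sets of size at most $j$ can be prescribed freely and determine it. If these values lie in $\Lambda$, then all its values do.

We call a list of values of $\phi$ *independent* if the linear map from $\Phi$ to that list is onto. A property of almost every list then holds for almost every $\phi$.

## 2 Affine rigidity on a small set of mutations

Assume the hypotheses of Theorem 1. We choose integers $h,m$ and a set of positions $P$ as follows.

- In the local case, put $h=1$ and $m=d+1+k(\Delta+1)$. Let $P$ be a set of mutually noninteracting positions with $|P|\ge d+m+(p+d^2+d)/(\alpha-1)$. Greedy selection gives at least $L/(\Delta+1)$ noninteracting positions, so $P$ exists by Eq. (6).
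- In the complete case, put $h=k$ and $m=(d+1)(k+1)$. Let $P$ contain all positions.

In both cases, the subsets of $P$ that belong to $\mathcal B$ are exactly those of size at most $h$.

**Claim 2.1.** *For almost every $\phi$, the following holds whenever $(\phi',\eta)$ satisfies condition (a). There are an invertible affine map $\tau$ with $g_\eta\circ\tau=g$ and a set $J$ of $m$ mutations at distinct positions of $P$ such that $\delta=\tau^{-1}\circ\phi'-\phi$ satisfies*

$$\delta(s)\in\Lambda\quad\text{for all }s\subseteq J\text{ with }|s|\in\{h,h+1\}.$$

*Proof.* **Step 1: Genericity.** Fix a set $B$ of $d$ mutations at distinct positions of $P$. Let $I$ be the set of all mutations at the other positions of $P$. Call a sequence *movable* if it consists of $h$ mutations from $I$. Call it *frozen* if it consists of fewer than $h$ mutations from $I$ and at most one from $B$.

Let $N$ equal $p$ plus $d$ times the number of frozen sequences. Thus $N=p+d^2+d$ in the local case, and $N$ is the bracket in Eq. (8) in the complete case.

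Let $Y$ be the set of all triples $(\phi,\phi',\eta)$ that satisfy (a). Write $u_t$ and $u'_t$ for the coefficients of $\phi$ and $\phi'$. Let $\kappa$ record $\eta$ together with $u_t$ and $u'_t$ for all frozen $t$. Decompose $Y$ by (F2).

By Sard's theorem, almost every $\phi$ is a regular value of the projection $(\phi,\phi',\eta)\mapsto\phi$ on each of the resulting manifolds. This use of genericity to control all equivalent configurations at once is familiar from rigidity theory [21].

For movable $t$, the values $\phi(t\cup b)$ with $b\in B$ are independent, because each $u_b$ enters only one of them. By (F3), for almost every $\phi$, the stacked matrix

$$M_t=\big[Dg(\phi(t\cup b))\big]_{b\in B}$$

has rank $d$ for every movable $t$. Fix a $\phi$ with both generic properties. Let $(\phi,\phi',\eta)$ be any point of $Y$ above it, and let $Y_0$ be a manifold of the decomposition containing this point.

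**Step 2: Choice of $J$.** The level set $F$ of $\kappa|_{Y_0}$ through our point is a manifold. Its tangent space is the kernel of $D(\kappa|_{Y_0})$.

The tangent space of $Y_0$ projects onto $\Phi$. The tangent vectors that fix all frozen $u_t$ therefore project onto the space of movable coefficients $u_t$. Fixing $\eta$ and the frozen $u'_t$ imposes $N$ more linear conditions. Hence the tangent space of $F$ projects onto a subspace of codimension at most $N$ in the space of movable coefficients.

After a suitable set of at most $N$ scalar coordinates is deleted, this subspace projects onto all the remaining coordinates. Call a movable $t$ *lost* if a coordinate of $u_t$ is deleted. We need a set $J\subseteq I$ of $m$ mutations at distinct positions that contains no lost sequence.

In the local case, at most $N/(\alpha-1)$ positions have all their mutations lost, so $J$ exists by the choice of $P$. In the complete case, choose $J$ uniformly at random. The expected number of lost subsets is at most $\binom mkN/n_k$, which is less than one by Eq. (8). So $J$ exists here too.

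The map from $F$ to the coefficients $u_t$ with $t\subseteq J$ and $|t|=h$ is now a submersion at our point. It has an analytic section through that point, defined on a product of small balls. Along this section, these $u_t$ vary freely and the corresponding $u'_t$ are analytic functions of them. The nonlinearity $g'=g_\eta$ and all frozen coefficients stay constant, and (a) continues to hold. We shrink the balls so that each $M_t$ keeps rank $d$.

**Step 3: Each $u'_t$ depends only on $u_t$.** Let $t\subseteq J$ have size $h$, and let $b\in B$. Every subset of $t\cup b$ that carries a coefficient is frozen, except $t$ itself. Along the section, therefore,

$$\phi(t\cup b)=u_t+\text{const},\qquad \phi'(t\cup b)=u'_t+\text{const}.$$

Define $M'_t$ like $M_t$, using $g'$ and $\phi'$. Differentiating (a) at the sequences $t\cup b$ gives

$$M'_t\,\frac{\partial u'_t}{\partial u_t}=M_t,\qquad M'_t\,\frac{\partial u'_t}{\partial u_{t_1}}=0\quad(t_1\ne t).$$

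The first equation shows that $M'_t$, which has $d$ columns, has rank $d$. It also shows that $\partial u'_t/\partial u_t$ is invertible. The second then gives $\partial u'_t/\partial u_{t_1}=0$. Thus $u'_t=U_t(u_t)$ with $DU_t$ invertible.

**Step 4: The maps $U_t$ are affine.** Let $t_1,t_2\subseteq J$ have size $h$ and differ by the exchange of one mutation. They lie in a set $s\subseteq J$ of size $\max(3,h+1)\le r$, and $s$ has a third subset $t_3$ of size $h$. Differentiating (a) at $s$ gives

$$Dg(\phi(s))=Dg'(\phi'(s))\,DU_{t_i}(u_{t_i})\qquad(i=1,2).$$

Consequently,

$$Dg(\phi(s))\,\big[DU_{t_1}(u_{t_1})^{-1}-DU_{t_2}(u_{t_2})^{-1}\big]=0.$$

Varying $u_{t_3}$ moves $\phi(s)$ over an open set and leaves the bracket fixed. By analyticity and nondegeneracy, the bracket is zero. Since $u_{t_1}$ and $u_{t_2}$ vary independently, both derivatives are constant. Any two $h$-subsets of $J$ are connected by single exchanges, so all the $DU_t$ equal one invertible matrix $A$.

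**Step 5: Construction of $\tau$.** Let $s\subseteq J$ have size $h$ or $h+1$. Starting from our original point, vary a single $u_t$ with $t\subseteq s$ and $|t|=h$. This gives

$$g(\phi(s)+z)=g'(\phi'(s)+Az) \tag{S1}$$

for small $z$, and hence for all $z$. Choose one such sequence $s_0$ and put $\tau(z)=\phi'(s_0)+A(z-\phi(s_0))$. Then $g'\circ\tau=g$. For every such $s$, Eq. (S1) now reads

$$g(\phi(s)+z)=g(\phi(s)+\delta(s)+z)\quad\text{for all }z.$$

Thus $\delta(s)\in\Lambda$. □

## 3 Low-order corrections are periods

The next claim combines a leading-monomial bound from coding theory [22] with a dimension count like that of Sontag [13].

**Claim 3.1.** *Let $g$ be analytic and nondegenerate, let $j\ge0$, and let $W$ be a finite set with $|W|\ge(d+1)(j+1)$. Let $Z$ be a nonempty family of subsets of $W$, each of size at most $j+1$. For almost every $(z_s)_{s\in Z}\in(\mathbb R^d)^Z$, there is no $\mathbb R^d$-valued function $\epsilon$ of order at most $j$ on the subsets of $W$ such that*

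$$Z=\{s:|s|\le j+1,\ \epsilon(s)\notin\Lambda\},\qquad g(z_s+\epsilon(s))=g(z_s)\ \text{ for all }s\in Z. \tag{S2}$$

*Proof.* Let $V$ be the space of scalar functions of order at most $j$ that vanish on every set of size at most $j+1$ outside $Z$. We first show that

$$|Z|>d\dim V. \tag{S3}$$

This is clear if $V=0$. Otherwise, regard functions as multilinear polynomials in indicator variables $x_a$, $a\in W$. Order monomials by degree and then lexicographically, and choose a basis of $V$ with distinct leading monomials.

Suppose a basis element has leading monomial indexed by the set $t$, and let $a\notin t$. Its product with $x_a$, reduced using $x_a^2=x_a$, has leading monomial indexed by $t\cup a$. There are at least $(|W|-j)\dim V$ such pairs $(t,a)$, and each union arises from at most $j+1$ pairs. We thus obtain at least

$$\frac{|W|-j}{j+1}\dim V>d\dim V$$

linearly independent products. They have order at most $j+1$ and vanish on the sets of size at most $j+1$ outside $Z$. By (F4), their number is at most $|Z|$. This proves Eq. (S3).

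Now prescribe values in $\Lambda$ for $\epsilon$ on the sets of size at most $j+1$ outside $Z$. There are countably many ways to do so. For each, the functions $\epsilon$ satisfying the first condition in Eq. (S2), if any, form an open subset of an affine space of dimension $d\dim V$.

For fixed $\epsilon$, each equation $g(z_s+\epsilon(s))=g(z_s)$ is nontrivial, because $\epsilon(s)\notin\Lambda$. By (F1), the solutions $(z_s)$ lie in countably many manifolds of dimension $(d-1)|Z|$. Apply (F2) to the set of solution pairs $(\epsilon,z)$, with $\kappa(\epsilon,z)=\epsilon$. Each resulting manifold has dimension at most

$$d\dim V+(d-1)|Z|<d|Z|.$$

Its projection to $(\mathbb R^d)^Z$ therefore has measure zero. □

## 4 Classification of gauge transformations (Theorem 1 of Main Text)

The implications (c) ⇒ (b) ⇒ (a) are immediate. Assume (a), and take $\tau$, $J$, and $\delta$ from Claim 2.1. Since $\Phi$ is closed under affine maps of $\mathbb R^d$, we have $\delta\in\Phi$. Condition (a) becomes

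$$g(\phi(s)+\delta(s))=g(\phi(s))\quad\text{for all }s\in\mathcal S_r. \tag{S4}$$

The following claim completes the proof.

**Claim 4.1.** *For almost every $\phi$, every such $\delta$ takes all its values in $\Lambda$.*

*Proof.* We will apply Claim 3.1 only to independent lists of values of $\phi$. There are finitely many possible lists and choices of $j$, $W$, and $Z$, so we exclude all the corresponding null sets in advance. By (F4), it suffices to show that $\delta(t)\in\Lambda$ for every $t\in\mathcal S_k$.

**Local case.** For distinct $a,b\in J$, the coefficient of $\delta$ at $b$ equals $\delta(\{a,b\})-\delta(\{a\})$, and so lies in $\Lambda$.

Let $t\in\mathcal S_k$. At most $k(\Delta+1)$ positions belong to $t$ or interact with a position of $t$. Hence $J$ contains a set $W$ of $d+1$ mutations at other positions. For $b\in W$,

$$\phi(t\cup b)=\phi(t)+u_b,\qquad \delta(t\cup b)-\delta(t)\in\Lambda.$$

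The values $\phi(t)$ and $\phi(t\cup b)$, $b\in W$, are independent. By Eq. (S4), adding $\delta(t)$ to any of them leaves $g$ unchanged. Claim 3.1, with $j=0$ and the constant function $\epsilon=\delta(t)$, gives $\delta(t)\in\Lambda$.

**Complete case.** First take $W=J$ and $j=k$, and let $\epsilon$ be the restriction of $\delta$. By Claim 2.1, the family $Z$ defined by Eq. (S2) contains only sets of size less than $k$. The values of $\phi$ on these sets are independent, so Eq. (S4) and Claim 3.1 force $Z$ to be empty. By (F4), $\delta(s)\in\Lambda$ for all $s\subseteq J$.

Next let $t\in\mathcal S_k$ be disjoint from $J$, and let $W_t$ comprise the mutations of $J$ at positions not used by $t$. We show by induction on $i=|t|$ that

$$\delta(t\cup s)\in\Lambda\quad\text{for all }s\subseteq W_t.$$

The case $i=0$ was just proved. For $i\ge1$, define

$$\epsilon(s)=\sum_{t_1\subseteq t}(-1)^{|t\setminus t_1|}\,\delta(t_1\cup s),\qquad s\subseteq W_t.$$

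Only coefficients of $\delta$ indexed by supersets of $t$ survive in this sum, so $\epsilon$ has order at most $j=k-i$. By induction, $\epsilon(s)-\delta(t\cup s)\in\Lambda$. Equation (S4) therefore gives

$$g(\phi(t\cup s)+\epsilon(s))=g(\phi(t\cup s))\quad\text{for }|s|\le j+1.$$

The values $\phi(t\cup s)$ appearing here are independent: since $j+1\le k$, they can be prescribed through the coefficients $u_s$. Moreover, $|W_t|\ge m-i\ge(d+1)(j+1)$. Claim 3.1 and (F4) show that $\epsilon$ takes all its values in $\Lambda$, which completes the induction.

Every sequence in $\mathcal S_k$ has the form $t\cup s$, so the claim follows. □

## 5 Double mutants (Theorem 2 of Main Text)

In the coordinates of Eq. (5), an infinitesimal gauge freedom on $\mathcal S_2$ is a pair $(\dot y,\xi)$ such that

$$Dg(y_a+y_b)(\dot y_a+\dot y_b)+\dot g_\xi(y_a+y_b)=0 \tag{S5}$$

whenever $a$ and $b$ are at different positions or at least one of them is the null mutation.

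**Claim 5.1.** *Let $g$ be nondegenerate and $L\ge2p+2d^2+d$. For almost every $\phi$, setting $\dot y_a=X(y_a)$ gives a bijection from the solutions of Eq. (11) to those of Eq. (S5).*

*Proof.* Put $N=d^2+p$. Choose a set $B$ of $d$ mutations and $N$ further pairs of mutations, using $d+2N\le L$ distinct positions. Define

$$M(y)=[Dg(y+y_b)]_{b\in B},\qquad \rho(y)=\det\big(M(y)^\top M(y)\big).$$

By (F3), we may assume that $\rho(y_a)\ne0$ for all $a\notin B$. For $\omega=((\dot y_b)_{b\in B},\xi)\in\mathbb R^N$, define

$$X_\omega(y)=-(M^\top M)^{-1}M^\top\big[Dg(y+y_b)\dot y_b+\dot g_\xi(y+y_b)\big]_{b\in B}$$

wherever $\rho(y)\neq0$. The product $\rho X_\omega$ is analytic on $\mathbb R^d$ and linear in $\omega$.

Every solution $(X,\xi)$ of Eq. (11) gives a solution of Eq. (S5). It also satisfies $X=X_\omega$ with $\omega=((X(y_b))_{b\in B},\xi)$. The map in the claim is therefore injective.

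Conversely, let $(\dot y,\xi)$ solve Eq. (S5). Call $a$ *outside* if it is the null mutation or lies at a position not used by $B$. Then $\dot y_a=X_\omega(y_a)$ for all outside $a$.

Substitute $X_\omega$ into the left-hand side of Eq. (11) and multiply by $\rho(y)\rho(y')$. As $\omega$ varies, the resulting analytic functions on $\mathbb R^{2d}$ form a space of dimension at most $N$, which depends on $\phi$ only through $(y_b)_{b\in B}$. For our $\omega$, the function vanishes at the coordinates of the $N$ chosen pairs. By (F3) and Fubini's theorem, for almost every $\phi$ this forces it to vanish identically. Thus $X_\omega$ satisfies Eq. (11) wherever $\rho(y)\rho(y')\ne0$.

The map $X_\omega$ extends analytically to all of $\mathbb R^d$. Given $y^*$, use (F3) to choose $y'_1,\dots,y'_d$ with $\rho(y'_i)\ne0$ such that $[Dg(y^*+y'_i)]_i$ has rank $d$. Equation (11) at these points expresses $X_\omega$ near $y^*$ as an analytic function. Hence $(X_\omega,\xi)$ solves Eq. (11) everywhere.

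Subtract the corresponding solution of Eq. (S5) from $(\dot y,\xi)$. The difference has $\xi=0$ and $\dot y_a=0$ for all outside $a$. For any remaining mutation $b$, it satisfies $Dg(y_a+y_b)\dot y_b=0$ for at least $d$ outside $a$. By (F3), $\dot y_b=0$ for almost every $\phi$. The map is therefore surjective. □

Under this bijection, the affine freedom $\psi=C\phi+c$ corresponds to $X(y)=Cy+c/2$. It remains to determine when non-affine $X$ exist.

**Claim 5.2.** *Suppose that $Dg$ annihilates no nonzero affine vector field. Then Eq. (11) has a solution with non-affine $X$ if and only if Eq. (12) holds for some $\lambda\neq0$ and $(v_0,v_1)\neq(0,0)$.*

*Proof.* Given Eq. (12), put $X(y)=e^{-\lambda\cdot y}v_0+e^{\lambda\cdot y}v_1$. Then

$$X(y)+X(y')=\big(e^{-\lambda\cdot y}+e^{-\lambda\cdot y'}\big)\big(v_0+e^{\lambda\cdot(y+y')}v_1\big).$$

The real and imaginary parts of $X$ therefore solve Eq. (11) with $\xi=0$. At least one of them is not affine.

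For the converse, let $V$ be the complex vector space of pairs $(X_1,X_2)$ of analytic maps $\mathbb R^d\to\mathbb C^d$ such that

$$Dg(y+y')\,[X_1(y)+X_2(y')]=0\quad\text{for all }y,y'.$$

This space is finite-dimensional. Indeed, the values of $X_2$ at $d$ generic points determine $X_1$ by (F3), and $X_1$ determines $X_2$ by nondegeneracy.

Differentiating along $(w,-w)$ leaves $y+y'$ fixed. The commuting operators

$$T_w(X_1,X_2)=(\partial_wX_1,-\partial_wX_2),\qquad w\in\mathbb R^d,$$

therefore preserve $V$. The same differentiation shows that $T_w(X,X)\in V$ whenever $(X,\xi)$ solves Eq. (11). If $X$ is not affine, $V$ thus contains a nonconstant pair.

Suppose that every $T_w$ is nilpotent on $V$. Then $V$ consists of polynomial pairs. Repeated differentiation yields a pair $(C_1y+c_1,\,C_2y'+c_2)$ in $V$ with $(C_1,C_2)\ne(0,0)$. One more differentiation and nondegeneracy give $C_1=C_2$. Hence $Dg(z)(C_1z+c_1+c_2)=0$ for all $z$, contrary to the hypothesis.

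The $T_w$ therefore have a common eigenvector with eigenvalues $\lambda\cdot w$, where $\lambda\ne0$. This eigenvector has the form $(e^{\lambda\cdot y}v_1,\,e^{-\lambda\cdot y'}v_0)$. Multiplying its defining equation by $e^{\lambda\cdot y'}$ gives Eq. (12). □

## 6 The Fisher spectrum (Theorem 3 of Main Text)

Let $\mu$ be the distribution of mutational effects, and let $\mu_L$ be the empirical distribution of the $u_a$. Almost surely, $\mu_L\to\mu$ weakly.

The arguments of $g$ in Eq. (13) stay in a compact set, and all mutations occur equally often in each average. Hence $Q\le\sigma_+\|\cdot\|^2$ for a constant $\sigma_+$. Affine infinitesimal gauge freedoms are null vectors of $Q$. Theorem 3 therefore follows from the next claim.

**Claim 6.1.** *There are $\sigma_->0$, an integer $L_0$, and a weak neighborhood of $\mu$ with the following property. If $L\ge L_0$, all $u_a$ lie in the support of $\mu$, and $\mu_L$ lies in this neighborhood, then $Q\ge\sigma_-\|\cdot\|^2$ on the orthogonal complement of the affine freedoms.*

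*Proof.* Suppose not. Then there is a sequence of models with $L\to\infty$ and $\mu_L\to\mu$, and of unit vectors $\zeta_L=(\psi_L,\xi_L)$ orthogonal to the affine freedoms, such that $Q(\zeta_L)\to0$.

Let $\nu_L$ be the vector-valued measure that places weight $\dot u_a/n$ at each $u_a$. Its total variation is at most one. After passing to a subsequence, $\nu_L\to\nu$ weakly, $\dot u_\emptyset\to c_0$, and $\xi_L\to\xi$. Define

$$K(u)=\int Dg^\top Dg\;d\mu(u'),$$

$$e(u)=\int Dg^\top\big(Dg\,c_0+\dot g_\xi\big)\,d\mu(u')+\int Dg^\top Dg\;d\nu(u'),$$

with all integrands evaluated at $u_\emptyset+u+u'$. These functions are analytic on $\mathbb R^d$, since the measures have compact support. Each $K(u)$ is positive definite, because $g$ is nondegenerate and the support of $\mu$ contains a ball. Thus $X=-K^{-1}e$ is analytic.

For each mutation $a$, average $Dg(\phi(\{a,b\}))^\top R(\{a,b\})$ over the mutations $b$ at other positions. Write the result as $K_a\dot u_a+e_a$, where $K_a$ is the average of $Dg^\top Dg$. Its mean square over $a$ is at most a constant times $Q(\zeta_L)$, and so tends to zero.

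By the Cauchy-Schwarz inequality, including the mutations $b$ at the same position as $a$ would change $K_a$ and $e_a$ by only $O(L^{-1/2})$. Weak convergence and equicontinuity then give $K_a-K(u_a)\to0$ and $e_a-e(u_a)\to0$, uniformly in $a$. It follows that

$$\frac1n\sum_a|\dot u_a-X(u_a)|^2\to0.$$

Let $\tilde\zeta_L$ have components $c_0$, $X(u_a)$, and $\xi$. We have shown that $\|\zeta_L-\tilde\zeta_L\|\to0$, so $Q(\tilde\zeta_L)\to0$. Tuples of mutations that repeat a position form a fraction $O(1/L)$ of all tuples. Each average in $Q(\tilde\zeta_L)$ therefore converges to the integral of a continuous nonnegative function against a power of $\mu$, and these integrals vanish. For $j=2,3$, this gives

$$Dg(z)\Big[c_0+\sum_{i=1}^jX(u_i)\Big]+\dot g_\xi(z)=0,\qquad z=u_\emptyset+\sum_{i=1}^ju_i, \tag{S6}$$

whenever all $u_i$ lie in the support of $\mu$. By analyticity, Eq. (S6) holds for all $u_i\in\mathbb R^d$.

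Differentiating the case $j=3$ along $(w,-w,0)$ gives

$$Dg(z)\,[DX(u_1)-DX(u_2)]\,w=0.$$

Varying $u_3$ and using nondegeneracy shows that $DX$ is constant, so $X(u)=Cu+c_1$. Subtracting the cases $j=2$ and $j=3$ of Eq. (S6) at equal $z$ gives $Dg(z)c_1=0$ for all $z$. Hence $c_1=0$.

Equation (S6) now says that $\tilde\zeta_L$ is the affine freedom with $\psi=C\phi+c_0-Cu_\emptyset$. The unit vector $\zeta_L$ is orthogonal to it, so $\|\zeta_L-\tilde\zeta_L\|\ge1$. This contradiction proves the claim. □
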